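\documentclass{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title{Near-optimal Active Simple Hypothesis Testing in quasi-polynomial time, with a matching lower bound.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Active Simple Hypothesis Testing (ASHT) an agent spends $T$ samples on $K$ arms in order to decide among $m$ known hypotheses. The grid algorithm of Vijayan (2025) approaches the minimax error exponent $R$ at a cost exponential in $m^2$. We remove this exponential dependence. Let $L$ be the largest log-likelihood ratio of one sample and $\X$ the alphabet. After $(K|\X|)^{O(\eps^{-2}\log m)}$ operations of planning, our algorithm errs with probability at most $e^{-T(R-\eps L)}$ for every $T$ beyond $O(\eps^{-3}\log m)$. Under the Exponential Time Hypothesis this is best possible: on inputs of length $N$, the cost of attaining the exponent $R-\eps L$ is $N^{\Theta(\eps^{-2}\log N)}$. We also show that using only $B$ equal batches lowers the exponent by at most $L^2\log m/(4B)$, and that the order $\log m/B$ is sharp.
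\end{abstract}

\section{Introduction.}

We consider an agent who knows $m$ candidate models of a $K$-armed bandit, pulls arms adaptively $T$ times, and must then name the true model. This is the ASHT problem. It describes channel identification and sensor selection under a hard budget. It is also the case of Fixed Budget Best Arm Identification (FB-BAI) in which every hypothesis is a single instance.

The best worst-case error probability decays exponentially in $T$. Its exponent $R$ is the value of a dynamic game whose state has one coordinate per hypothesis, so solving the game on a grid takes time exponential in $m$. We determine how much computation is really needed to come close to $R$.\\

\textbf{Literature Review:} In information theory, \citet{hayashi} solved the case $m=2$, where a single arm is optimal. \citet{nav} found the best static exponent for all $m$ and showed that adaptivity can improve on it when $m=3$. \citet{kartik} solved a variant that permits an inconclusive answer. Approximation algorithms for the sequential problem, where the number of samples is not fixed, are given by \citet{gan}.

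In the bandit literature, FB-BAI goes back to \citet{audibert}. \citet{degenne} showed that in general no algorithm has the best exponent on every instance, which motivates the minimax criterion. \citet{kth} characterized the minimax exponent and asked for a tractable algorithm that provably attains it. \citet{kjh} obtained efficient algorithms for best arm identification that are optimal up to a constant factor. For ASHT, \citet{vij} identified the exponent with the value of a differential game (see also \citealp{vij26}) and derived the approximately optimal algorithm GOAP. That paper asks whether the curse of dimensionality in $m$ can be overcome.\\

\textbf{Contribution of the current work:}
\begin{enumerate}
\item We give an algorithm whose exponent is at least $R-\eps L$ and whose planning cost is $(K|\X|)^{O(\eps^{-2}\log m)}$ (Theorem \ref{thm:main}). Its error bound holds for finite $T$ with no prefactor. It improves on GOAP for fixed $m$ as well, where the cost falls from order $\eps^{-(2m^2+4m)}$ to order $\eps^{-(3m-1)}$.
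\item We prove that, under the Exponential Time Hypothesis (ETH), the quasi-polynomial cost is optimal up to an absolute constant in the exponent (Theorem \ref{thm:hard}). The lower bound applies to every program that attains the exponent, whether or not it computes $R$.
\item We show that $B$ equal batches lose at most $L^2\log m/(4B)$ in the exponent, for any number of arms (Theorem \ref{thm:batch}). The guarantee for GOAP is of order $B^{-1/2}$. An example shows that our order is sharp (Proposition \ref{prop:sharp}).
\end{enumerate}

The algorithm turns a test with $O(\eps^{-2}\log m)$ samples into a test for any larger budget. It does so by steering a simulated copy of the short test alongside the real experiment. This is a form of control with a guide, due to \citet{ks}; stochastic guides appear in \citet{kk}. We compare the two copies through the exponential potential of online learning and approachability \citep{cbl,perchet}. The new step is a way of coupling them that preserves exponentially small error probabilities. The lower bound uses blocks of about $\sqrt v$ out of $v$ variables, as in \citet{aim}, and the self-reduction that \citet{selman} applied to P-selective sets.\\

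\textbf{Organization of the paper:} Section \ref{sec:prelim} sets up the problem and Section \ref{sec:prev} states the closest earlier results. Section \ref{sec:batch} treats batching, Section \ref{sec:alg} the algorithm and Section \ref{sec:hard} the lower bound. Sections \ref{sec:summary} and \ref{sec:future} give a summary and open problems. All proofs are in the Appendix.

\section{Preliminaries.}\label{sec:prelim}

A \emph{bandit class} is a list $\xi=(\nu^1,\dots,\nu^m)$ with $m\ge2$. Under hypothesis $i$, each pull of arm $a\in[K]$ returns an independent sample from $\nu^i_a$. We write $D(\cdot\|\cdot)$ for KL divergence and $\Delta_k$ for the probability simplex on $[k]$. For $x\in\mathbb R^m$, let
\[
g(x)=\min_{i<j}\max\{x_i,x_j\},\qquad \osc(x)=\max_i x_i-\min_i x_i .
\]
Thus $g(x)$ is the second smallest coordinate of $x$.

\subsection{Assumptions.}
\begin{enumerate}
\item Every $\nu^i_a$ is strictly positive on one finite alphabet $\X$.
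\item The hypotheses are not all identical.
\end{enumerate}
Hence $|\X|\ge2$, and
\[
L=\max_{a,i,j}\ \max_{o\in\X}\ \log\frac{\nu^i_a(o)}{\nu^j_a(o)}
\]
is positive and finite. It is at most $\log(1/\min\nu^i_a(o))$, the scale that enters the constants of \citet{vij}.

\subsection{Problem Formulation.}

An algorithm $\mathbb A=(\mathbb A_T)$ specifies, for each budget $T$, an adaptive sampling rule and a final answer $\hat\imath\in[m]$. It may be randomized. Let $P_e(i,\mathbb A_T)$ be the probability under hypothesis $i$ that $\hat\imath\ne i$, and put
\[
e_m(\xi,\mathbb A)=\min_i\liminf_{T\to\infty}-\frac1T\log P_e(i,\mathbb A_T),\qquad R=\sup_{\mathbb A}e_m(\xi,\mathbb A).
\]

Operation counts refer to real arithmetic, including $\exp$ and $\log$, and table look-ups. For statements about Turing machines, $\xi$ is a table of rationals written in binary, of total length $N$.

\begin{definition}\label{def:scheme}
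A \textbf{scheme} is a single Turing machine that reads $\xi$ and $T$ and then acts as $\mathbb A_T$. It is \textbf{$\eps$-optimal with overhead $F$} if, for every $\xi$ and every $T\ge F(N)$, it halts within $F(N)T^2$ steps and
\begin{equation}\label{eq:goal}
\max_i P_e(i,\mathbb A_T)\le e^{-T(R-\eps L)} .
\end{equation}
\end{definition}

The overhead limits both the computation and the budget from which the guarantee holds. Both limits are needed, since any planning cost becomes negligible once $T$ is large enough. Our question is the following.

\medskip
\noindent\emph{\large What is the smallest overhead of an $\eps$-optimal scheme?}

\section{Previous relevant work.}\label{sec:prev}

Two papers are directly relevant.\\

\underline{\textbf{\citet{kth}}:} This work introduces upper bounds $R^{go}_B$ on $R$. We use them in the game form given by Proposition 4.1 of \citet{vij}. For $w\in\Delta_K$ and a tuple $Q=(Q_a)_{a\in[K]}$ of distributions on $\X$, let $f_i(w,Q)=\sum_a w_aD(Q_a\|\nu^i_a)$. Define
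\begin{equation}\label{eq:game}
G_0=g,\qquad G_{k+1}(y)=\min_Q\max_w G_k\big(y+f(w,Q)\big),\qquad R^{go}_B=G_B(0)/B .
\end{equation}
The extrema are attained, since $f$ is continuous on a compact set and each $G_k$ is Lipschitz. We call the minimizing player \emph{nature}.

\begin{theorem}[Theorems 2, 5 and 7 of \citealp{kth}]\label{thm:kth}
For every $B$, $\ \frac{B}{B+K-1}R^{go}_B\le R\le R^{go}_B$. In particular $R=R^{go}_\infty:=\lim_B R^{go}_B$.
\end{theorem}

Their algorithm uses $B+K-1$ batches and requires a solution of \eqref{eq:game}. Finding one by exhaustive search takes time exponential in $BK|\X|$.\\

\underline{\textbf{\citet{vij}}:} This work shows that $R=V(0,0)$, where $V$ is the viscosity solution of $\partial_tV+H(\nabla V)=0$ with $V(\cdot,1)=g$. On $\Delta_m$ the Hamiltonian is
\[
H(p)=\max_a H_a(p),\qquad H_a(p)=-\log\sum_{o\in\X}\prod_i\nu^i_a(o)^{p_i}.
\]
Each $H_a$ is concave. Define the distribution $Q^p_a(o)=e^{H_a(p)}\prod_i\nu^i_a(o)^{p_i}$. Expanding the divergences gives, for any distribution $Q_a$,
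\begin{equation}\label{eq:tilt}
\sum_i p_iD(Q_a\|\nu^i_a)=H_a(p)+D(Q_a\|Q^p_a).
\end{equation}

\begin{theorem}[Theorem 5.13 of \citealp{vij}]\label{thm:goap}
With $B$ batches, $e_m(\xi,\mathrm{GOAP})\ge R-C/\sqrt B$, where $C$ depends on $m$ and on $\min\nu^i_a(o)$.
\end{theorem}

The cost given there for GOAP is $O(KB^{m^2+2m})$. Theorem \ref{thm:goap} is the result we improve. The same paper has a second algorithm, based on Blackwell approachability, which is not known to attain $R$. Our proofs use neither Theorem \ref{thm:kth} nor Theorem \ref{thm:goap}.

\section{Sharpening the information theoretic bounds.}\label{sec:batch}

\subsection{A soft minimum.}

For $\eta>0$ and $z\in\mathbb R^m$ let
\[
\Phi(z)=-\frac1\eta\log\sum_i e^{-\eta z_i},\qquad p(z)_i=\frac{e^{-\eta z_i}}{\sum_je^{-\eta z_j}} .
\]
We apply $\Phi$ to the difference between the real state and a simulated one.

\begin{lemma}\label{lem:soft}
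For all $x,y,z,u\in\mathbb R^m$:
\begin{enumerate}
\item[(a)] $\Phi(0)=-(\log m)/\eta$ and $g(x)\ge g(y)+\Phi(x-y)$.
\item[(b)] $\Phi(z+u)\ge\Phi(z)+\langle p(z),u\rangle-\eta\osc(u)^2/8$.
\item[(c)] If a random vector $c$ takes finitely many values and $\osc(c)\le L$, then $\E\,\Phi(z+\E c-c)\ge\Phi(z)-\eta L^2/8$.
\end{enumerate}
\end{lemma}

These standard facts are checked in Appendix \ref{app:soft}.

\subsection{The price of batching.}

A \emph{$B$-batch algorithm} uses $B$ batches of $\lfloor T/B\rfloor$ samples and fixes all the pulls of a batch when the batch begins. Let $R^{batch}_B$ be the supremum of $e_m(\xi,\mathbb A)$ over such algorithms.

\begin{theorem}\label{thm:batch}
For every class and every $B\ge1$,
\[
R^{go}_B-\frac{L^2\log m}{4B}\ \le\ R^{batch}_B\ \le\ R\ \le\ R^{go}_B .
\]
\end{theorem}

The proof is in Appendix \ref{app:batch}. The first inequality is the new one. Its error term does not involve $K$, unlike that of Theorem \ref{thm:kth}. The agent forecasts that the next batch will have empirical distributions $Q^p$, and plays the best reply to this forecast in \eqref{eq:game}. By \eqref{eq:tilt}, nature pays a divergence for departing from the forecast. This payment absorbs the second order term of Lemma \ref{lem:soft}(b), as exp-concavity does in online prediction \citep{cbl}.

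\begin{proposition}\label{prop:sharp}
For every $d\ge1$ there is a class with $m=K=2^{d+1}$, $|\X|=3$ and $L=\log2$ such that, for all $B$,
\[
R-R^{batch}_B\ge0.015\,\min\{1,d/B\}.
\]
\end{proposition}

The class is a noisy binary search; see Appendix \ref{app:sharp}.

\section{An algorithm based on amplifying a short test.}\label{sec:alg}

The algorithm behind Theorem \ref{thm:batch} still needs a solution of \eqref{eq:game}. We now replace that game by a small decision tree.

\subsection{Short tests and guides.}

Let $c_i(a,o)=-\log\nu^i_a(o)$, so that $\osc(c(a,o))\le L$. A history $h=(a_1,o_1,\dots,a_k,o_k)$ has length $|h|=k$ and negative log-likelihood vector $X(h)=\sum_t c(a_t,o_t)$. Define
\begin{equation}\label{eq:Sn}
S_n=\min\sum_{|h|=n}e^{-g(X(h))}.
\end{equation}
The minimum is over deterministic sampling rules, and the sum is over the $|\X|^n$ histories that the rule can produce.

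Let $P^*_n$ be the infimum of $\max_iP_e(i,\mathbb A_n)$ over all algorithms with budget $n$. Then
\begin{equation}\label{eq:sandwich}
S_n/m\le P^*_n\le S_n .
\end{equation}
For the upper bound, the maximum likelihood answer differs from $i$ only when $X_i\ge g(X)$. For the lower bound, every answer excludes some $i$ with $X_i\le g(X)$. So $\sum_iP_e(i,\mathbb A_n)\ge S_n$ for deterministic algorithms, and by averaging for randomized ones.

\begin{definition}
A \textbf{guide} of depth $n$ is a deterministic sampling rule $h\mapsto a(h)$ with positive weights $W(h)$ on its histories such that
\[
W(h)\ge\sum_{o\in\X}W(ho)\quad\text{if }|h|<n,\qquad W(h)\ge e^{-g(X(h))}\quad\text{if }|h|=n .
\]
Here $ho$ is $h$ followed by $(a(h),o)$.
\end{definition}

Backward induction in \eqref{eq:Sn} produces a guide with $W(\emptyset)=S_n$ in $O(m(K|\X|)^n)$ operations. We call it the \emph{exact guide}.

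\subsection{Guided Amplification.}

Algorithm \ref{alg:ga} answers each request of the guide with a whole batch of pulls, and then reports a single symbol back. The symbol is chosen to keep the guide's weight small and its likelihoods close to the real ones.

\begin{algorithm}[ht]
\caption{Guided Amplification (GA).}\label{alg:ga}
\begin{algorithmic}[1]
\Statex \textbf{Inputs:} class $\xi$, a guide $(a,W)$ of depth $n$, budget $T\ge n$.
\State $s\gets\lfloor T/n\rfloor$, \ $\eta\gets L^{-1}\sqrt{8(\log m)/n}$, \ $x\gets0\in\mathbb R^m$, \ $h\gets\emptyset$.
\For{$l=1,\dots,n$}
\State Pull arm $a(h)$ exactly $s$ times and observe $o_1,\dots,o_s$.
\State $x\gets x+\frac1s\sum_{t=1}^s c(a(h),o_t)$.
\State Choose $o\in\X$ maximizing $\Phi(x-X(ho))-\log W(ho)$, and set $h\gets ho$.\label{line:pick}
\EndFor
\State \Return an index $i$ minimizing $x_i$.\label{line:out}
\end{algorithmic}
\end{algorithm}

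\begin{lemma}[Amplification]\label{lem:amp}
For every guide of depth $n$ and every $T\ge n$,
\[
\max_iP_e(i,\mathrm{GA}_T)\le\Big(W(\emptyset)\,e^{L\sqrt{(n\log m)/2}}\Big)^{\lfloor T/n\rfloor}.
\]
\end{lemma}

The proof is in Appendix \ref{app:amp}. The next result shows that a good guide exists at depth logarithmic in $m$.

\begin{theorem}\label{thm:finite}
For every $n\ge1$,
\[
nR-L\sqrt{2n\log m}\ \le\ -\log S_n\ \le\ nR+L\sqrt{(n\log m)/2}.
\]
\end{theorem}

The proof is in Appendix \ref{app:finite}. With \eqref{eq:sandwich}, this locates $\log P^*_n$ within $O(L\sqrt{n\log m}+\log m)$ of $-nR$ at every budget, for any $K$ and $\X$.

\subsection{The main guarantee.}

\begin{theorem}\label{thm:main}
Let $0<\eps\le1$ and $n=\lceil18\,\eps^{-2}\log m\rceil$. A guide of depth $n$ with the following two properties can be computed in
\begin{equation}\label{eq:cost}
O\Big(m\cdot\min\big\{(K|\X|)^n,\ \ nK|\X|\,(1+18n/\eps)^{m-1}\big\}\Big)
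\end{equation}
operations.
\begin{enumerate}
\item[(a)] For every $T\ge4n/\eps$, GA with this guide uses $O(T+nm|\X|)$ further operations and satisfies
\[
\max_iP_e(i,\mathrm{GA}_T)\le e^{-T(R-\eps L)}.
\]
\item[(b)] The number $-\frac1n\log W(\emptyset)$ is within $\eps L/2$ of $R$.
\end{enumerate}
Moreover, there is a deterministic $\eps$-optimal scheme with overhead $N^{O(\eps^{-2}\log N)}$. All implied constants are absolute.
\end{theorem}

\begin{corollary}\label{cor:exact}
Run GA with the exact guide of depth $\max\{1,\lfloor\log T/\log(K|\X|)\rfloor\}$. Then $e_m(\xi,\mathrm{GA})=R$, and the total number of operations, planning included, is $O(m(T+K|\X|))$.
\end{corollary}

Both are proved in Appendix \ref{app:main}.

\subsubsection{Computational effort in GA and GOAP.}

Both algorithms pull one arm per batch. With $B$ batches and the exact guide, Lemma \ref{lem:amp} and Theorem \ref{thm:finite} give
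\[
e_m(\xi,\mathrm{GA})\ge R-\frac{3}{\sqrt2}\,L\sqrt{\frac{\log m}{B}} .
\]
This has the form of Theorem \ref{thm:goap}, with an explicit constant that grows only as $\sqrt{\log m}$.

For fixed $\eps$, the first term of \eqref{eq:cost} is $m^{O(\log(K|\X|))}$, whereas the bound for GOAP is exponential in $m^2$. For a fixed class and $\eps\to0$, the second term is $O(\eps^{-(3m-1)})$. Theorem \ref{thm:goap} needs $B$ of order $\eps^{-2}$, which gives $O(\eps^{-(2m^2+4m)})$.

Corollary \ref{cor:exact} is an asymptotic statement. Its loss at budget $T$ is bounded only by $O(L\sqrt{\log m\,\log(K|\X|)/\log T})$. The next section explains why the convergence is so slow.

\section{A matching computational lower bound.}\label{sec:hard}

ETH \citep{ip} asserts that there is $s_0>0$ such that 3-SAT on $v$ variables cannot be decided deterministically in time $O(2^{s_0v})$.

\begin{theorem}\label{thm:hard}
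There is an absolute constant $A$ with the following property. Fix $0<\eps\le1/10240$ and $\gamma>0$, and suppose that one of the following exists:
\begin{enumerate}
\item[(a)] a deterministic $\eps$-optimal scheme with overhead $O(N^{\gamma\eps^{-2}\log N})$;
\item[(b)] a deterministic algorithm that computes $R$ to within $\eps L$ in time $O(N^{\gamma\eps^{-2}\log N})$.
\end{enumerate}
Then 3-SAT on $v$ variables can be decided in time $2^{A\gamma v+o(v)}$. A randomized scheme in (a) yields a bounded-error randomized algorithm with this running time.
\end{theorem}

Taking $\gamma<s_0/A$ and using Theorem \ref{thm:main} answers the question of Section \ref{sec:prelim}.

\begin{corollary}
Assume ETH and fix $0<\eps\le1/10240$. A deterministic $\eps$-optimal scheme can have overhead $N^{C_1\eps^{-2}\log N}$ and cannot have overhead $O(N^{C_2\eps^{-2}\log N})$. The constants $C_1,C_2>0$ do not depend on $\eps$.
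\end{corollary}

Theorem \ref{thm:hard} is proved in Appendix \ref{app:hard}. Hardness of computing $R$ would not be enough for part (a), because a program might attain an exponent without knowing its value. We therefore build a class out of two formulas, with one family of arms for each. Mixing the two families is penalized, so the agent has to commit to one of them in the first half of the experiment. If the chosen formula is satisfiable, nature exploits a satisfying assignment in the second half. So when exactly one formula is unsatisfiable, a good agent reveals which one it is.

\begin{remark}
In the hard classes the alphabet grows with $N$, and $L$ is of order $\eps^{-1}\log N$. The theorem does not exclude faster schemes when $|\X|$ or $L$ is bounded.
\end{remark}

\section{Summary.}\label{sec:summary}

The minimax exponent of ASHT is determined, up to $\eps L$, by the testing problem with $O(\eps^{-2}\log m)$ samples (Theorem \ref{thm:finite}). Guided Amplification converts a solution of that short problem into a test for any larger budget. This replaces the exponential dependence on $m$ by a quasi-polynomial cost (Theorem \ref{thm:main}), and under ETH only the constant in its exponent can be improved for general classes (Theorem \ref{thm:hard}). The same potential shows that the worst-case price of $B$ equal batches is of order $\log m/B$ (Theorem \ref{thm:batch} and Proposition \ref{prop:sharp}).

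\section{Future Work.}\label{sec:future}
\begin{enumerate}
\item Is there, for each $\eps$, an $\eps$-optimal scheme with polynomial overhead for Bernoulli arms?
\item GA uses the budget to set its batch length. What is the best exponent of an algorithm that is not told $T$?
\item Continuum hypotheses in FB-BAI have exponents normalized by an instance dependent complexity, and an additive loss is then too coarse. Is there an analogue of Lemma \ref{lem:amp} with a multiplicative loss?
\end{enumerate}

\appendix

\section{Proofs of results in Section \ref{sec:batch}.}

\subsection{Proof of Lemma \ref{lem:soft}.}\label{app:soft}
\begin{proof}
(a) The value of $\Phi(0)$ is immediate. The function $g$ is nondecreasing and $g(y+t\mathbf 1)=g(y)+t$. Hence $g(x)\ge g(y)+\min_i(x_i-y_i)\ge g(y)+\Phi(x-y)$.

(b) Hoeffding's lemma states that $\log\E e^{t(Z-\E Z)}\le t^2b^2/8$ when $Z$ lies in an interval of length $b$. Apply it to
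\[
\Phi(z+u)-\Phi(z)=-\frac1\eta\log\sum_ip(z)_ie^{-\eta u_i}.
\]

(c) Since $\Phi(z+t\mathbf 1)=\Phi(z)+t$, replacing $c$ by $c-(\min_ic_i)\mathbf 1$ leaves the expectation unchanged. So we may assume $c_i\in[0,L]$. By Jensen's inequality and Hoeffding's lemma,
\[
\E\,\Phi(z+\E c-c)\ge-\frac1\eta\log\sum_ie^{-\eta z_i}\,\E e^{\eta(c_i-\E c_i)}\ge\Phi(z)-\frac{\eta L^2}8 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:batch}.}\label{app:batch}

We first record the usual change of measure argument in the form we need.

\begin{lemma}\label{lem:com}
Let $\mathbb A$ be an algorithm and let $r,C$ be constants. Suppose that, for each $T$ and each value of the random seed, nature can choose a distribution $Q_t$ on $\X$ as a function of the first $t-1$ observations so that
\[
x_i=\sum_tD(Q_t\|\nu^i_{a_t})
\]
satisfies $g(x)\le rT+C$ on every history. Then $e_m(\xi,\mathbb A)\le r$.
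\end{lemma}

\begin{proof}
Fix the seed. Let $\mathbb Q$ be the law under which $o_t$ has conditional distribution $Q_t$, and let $Z_i=\sum_t\log(Q_t(o_t)/\nu^i_{a_t}(o_t))$. Under $\mathbb Q$, $Z_i-x_i$ is a sum of martingale differences. Their variances are bounded by a constant $\sigma^2$ depending only on $\xi$, because $q\log^2q$ is bounded on $[0,1]$. By Chebyshev's inequality, with probability at least $1/2$ we have $Z_i\le x_i+\sigma\sqrt{2mT}$ for all $i$.

Put $M=rT+C+\sigma\sqrt{2mT}$. On the event just described, two indices have $Z_i\le M$. So one of the events $E_i=\{\hat\imath\ne i,\ Z_i\le M\}$ occurs, and
\[
\sum_iP_e(i,\mathbb A_T)\ge\sum_i\E_{\mathbb Q}\big[e^{-Z_i}\mathbf 1_{E_i}\big]\ge\tfrac12e^{-M}.
\]
Average over the seed and let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:batch}]
The middle inequality is trivial. Let $s=\lfloor T/B\rfloor$ and $\bar D=\log(1/\min\nu^i_a(o))$. Every divergence $D(\cdot\|\nu^i_a)$ is at most $\bar D$.

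\textbf{Last inequality.} Nature splits time into $B$ blocks of length $s$ and keeps a state $y$, initially $0$. With $k$ blocks left, she takes a minimizer $Q$ in the definition of $G_k(y)$ and uses $Q_a$ whenever arm $a$ is pulled in the next block. If the agent's proportions in that block are $w$, she adds $f(w,Q)$ to $y$. The value $G_k(y)$ never increases, so finally $g(y)\le BR^{go}_B$. The remaining samples add at most $B\bar D$ to each $x_i$. Lemma \ref{lem:com} gives $R\le R^{go}_B$.

\textbf{First inequality.} Take $\eta=4/L^2$. The agent keeps vectors $x$ and $y$, both initially $0$. With $k$ batches left it does the following.
\begin{enumerate}
\item Set $p=p(x-y)$. Choose $w$ with $G_{k-1}(y+f(w,Q^p))\ge G_k(y)$, which is possible by \eqref{eq:game}.
\item Pull each arm $n_a\ge\lfloor sw_a\rfloor$ times, where $\sum_an_a=s$. Let $Q_a$ be the empirical distribution of arm $a$ in this batch, with $Q_a=Q^p_a$ if $n_a=0$.
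\item Add $f(w,Q)$ to $x$ and $f(w,Q^p)$ to $y$.
\end{enumerate}
At the end it outputs a minimizer of $x_i$.

In one batch, $x-y$ changes by $u=f(w,Q)-f(w,Q^p)$. By \eqref{eq:tilt}, $\langle p,u\rangle=\sum_aw_aD(Q_a\|Q^p_a)$. Also
\[
u_i-u_j=\sum_aw_a\sum_o\big(Q_a(o)-Q^p_a(o)\big)\log\frac{\nu^j_a(o)}{\nu^i_a(o)}\le L\sum_aw_a\|Q_a-Q^p_a\|_1 .
\]
The inequalities of Jensen and Pinsker now give $\osc(u)^2\le2L^2\langle p,u\rangle$. By Lemma \ref{lem:soft}(b) and the choice of $\eta$, $\Phi(x-y)$ never decreases. The final $y$ has $g(y)\ge G_B(0)$. So on every history, by Lemma \ref{lem:soft}(a),
\[
g(x)\ge BR^{go}_B-\tfrac14L^2\log m=:\Gamma .
\]

If the answer is not $i$, then $x_i\ge g(x)\ge\Gamma$. The allocations depend only on earlier empirical distributions, and there are at most $(s+1)^{BK|\X|}$ possible sequences of these. Under hypothesis $i$, the chance that $n_a$ pulls have empirical distribution $Q_a$ is at most $e^{-n_aD(Q_a\|\nu^i_a)}$. Since $n_a\ge sw_a-1$, each sequence has probability at most $e^{-sx_i+BK\bar D}$. Therefore
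\[
P_e(i,\mathbb A_T)\le(s+1)^{BK|\X|}e^{-s\Gamma+BK\bar D},
\]
and the exponent is at least $\Gamma/B$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}.}\label{app:sharp}

The following bound is contained in Corollary 7.6 of \citet{vij}. We include a short proof.

\begin{lemma}\label{lem:pairs}
For each pair $i<j$ let $\beta_{ij}\in\Delta_m$ be supported on $\{i,j\}$, and let $P$ be the convex hull of these points. Then $R\ge\min_{p\in P}H(p)$.
\end{lemma}

\begin{proof}
Let $r=\min_PH$. For every $Q$, the bilinear minimax theorem and \eqref{eq:tilt} give
\[
\max_w\min_{p\in P}\langle p,f(w,Q)\rangle=\min_{p\in P}\max_w\langle p,f(w,Q)\rangle\ge r .
\]
So in \eqref{eq:game} the maximizer can make the final state satisfy $\max\{y_i,y_j\}\ge\langle\beta_{ij},y\rangle\ge Br$ for all pairs. Thus $R^{go}_B\ge r$. Let $B\to\infty$ in Theorem \ref{thm:batch}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
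Let $\X=\{-1,0,1\}$. Let $\nu^i_a$ give mass $1/2$ to $\operatorname{sign}(i-a)$ and $1/4$ to each other symbol. Only three distributions occur, and $L=\log 2$. The normalized geometric mean of any two of them has divergence
\[
C_0=-\log(2^{-1/2}+1/4)>0.0438
\]
from both, by \eqref{eq:tilt} and symmetry. The uniform distribution has divergence $D_0=\frac53\log2-\log3<0.0567$ from all three.

\textbf{Lower bound on $R$.} Apply Lemma \ref{lem:pairs} with each $\beta_{ij}$ uniform on $\{i,j\}$. Every $p\in P$ has all entries at most $1/2$. If $a$ is a median of $p$, each of the sets $\{i<a\}$, $\{a\}$, $\{i>a\}$ has mass at most $1/2$. The vector of these three masses is therefore a convex combination of the permutations of $(\frac12,\frac12,0)$. Now $H_a(p)$ is a concave function of that vector, equal to $C_0$ at each such permutation. Hence $R\ge C_0$.

\textbf{Upper bound on $R^{batch}_B$.} Fix a $B$-batch algorithm and its seed, and let $b=\min\{d,B\}$. Nature keeps an interval $I$, initially $[m]$. At the start of each of the first $b$ batches she splits $I$ into two halves and keeps one whose arms receive at most half of the pulls in that batch. For an arm outside the new $I$, all hypotheses in $I$ have the same distribution, and she uses it. For an arm inside $I$ she uses the uniform distribution. Such a batch adds at most $\lfloor T/B\rfloor D_0/2$ to $x_i$ for each $i\in I$.

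After $b$ batches $|I|\ge2$. She fixes two hypotheses in $I$ and from then on uses the normalized geometric mean of their distributions. This adds at most $C_0$ per pull to each of their coordinates. Lemma \ref{lem:com} gives $R^{batch}_B\le C_0-(C_0-D_0/2)\,b/B$, and $C_0-D_0/2>0.015$.
\end{proof}

\section{Proofs of results in Section \ref{sec:alg}.}

\subsection{Proof of Lemma \ref{lem:amp}.}\label{app:amp}
\begin{proof}
Put $\Psi(x,h)=\Phi(x-X(h))-\log W(h)$. Consider a batch that starts in state $(x,h)$. Write $z=x-X(h)$, $c(o)=c(a(h),o)$ and $\pi(o)=W(ho)/W(h)$, so that $\sum_o\pi(o)\le1$.

Let the observations $o_1,\dots,o_s$ have empirical distribution $Q$, and let $(x',h')$ be the resulting state. Then $x'=x+\E_Qc$. The maximum in line \ref{line:pick} is at least the average under $Q$. By Lemma \ref{lem:soft}(c),
\begin{align*}
\Psi(x',h')&\ge\sum_oQ(o)\Big[\Phi\big(z+\E_Qc-c(o)\big)-\log W(h)-\log\pi(o)\Big]\\
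&\ge\Psi(x,h)-\frac{\eta L^2}8-\frac1s\sum_{t=1}^s\log\pi(o_t).
\end{align*}
Multiply by $-s$, exponentiate, and sum over all outcomes of the batch:
\begin{equation}\label{eq:step}
\sum_{o_1,\dots,o_s}e^{-s\Psi(x',h')}\le e^{-s\Psi(x,h)+s\eta L^2/8}\Big(\sum_o\pi(o)\Big)^s\le e^{-s\Psi(x,h)+s\eta L^2/8}.
\end{equation}

Initially $\Psi=-(\log m)/\eta-\log W(\emptyset)$. At the end $\Psi(x,h)\le\Phi(x-X(h))+g(X(h))\le g(x)$, by the definition of a guide and Lemma \ref{lem:soft}(a). Applying \eqref{eq:step} to each of the $n$ batches gives
\begin{equation}\label{eq:total}
\sum e^{-sg(x)}\le\Big(W(\emptyset)\exp\Big\{\frac{\log m}\eta+\frac{n\eta L^2}8\Big\}\Big)^s=\Big(W(\emptyset)\,e^{L\sqrt{(n\log m)/2}}\Big)^s,
\end{equation}
where the sum is over all sequences of $ns$ observations. Under hypothesis $i$ such a sequence has probability exactly $e^{-sx_i}$. If the answer is not $i$, then $x_i\ge g(x)$. So $P_e(i,\mathrm{GA}_T)$ is at most the left side of \eqref{eq:total}.
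\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}.}\label{app:finite}
\begin{proof}
By Lemma \ref{lem:amp}, GA with the exact guide has exponent at least $\frac1n\big(-\log S_n-L\sqrt{(n\log m)/2}\big)$. This is at most $R$, which proves the right inequality.

For the left inequality we construct a sampling rule. Take $\eta=L^{-1}\sqrt{2(\log m)/n}$. The rule keeps a vector $y$, initially $0$. After a history $h$ with $k$ pulls left, put $z=X(h)-y$ and $p=p(z)$. Pull an arm $a$ with $H_a(p)=H(p)$. Choose $w$ with $G_{k-1}(y+f(w,Q^p))\ge G_k(y)$, and add $f=f(w,Q^p)$ to $y$.

By \eqref{eq:tilt}, $\langle p,f\rangle=\sum_bw_bH_b(p)\le H_a(p)$. Each difference $f_i-f_j$ is an average of log-likelihood ratios, so $\osc(f)\le L$ and $\osc(c(a,o)-f)\le2L$. Lemma \ref{lem:soft}(b) gives
\[
\sum_oe^{-\Phi(z+c(a,o)-f)}\le e^{-\Phi(z)+\eta L^2/2}\,e^{\langle p,f\rangle}\sum_oe^{-\langle p,c(a,o)\rangle}\le e^{-\Phi(z)+\eta L^2/2},
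\]
because the last sum equals $e^{-H_a(p)}$.

After $n$ pulls, $g(y)\ge nR^{go}_n\ge nR$ on every history, by Theorem \ref{thm:batch}. By Lemma \ref{lem:soft}(a) and $n$ uses of the last display,
\[
S_n\le e^{-nR}\sum_{|h|=n}e^{-\Phi(X(h)-y)}\le\exp\Big\{-nR+\frac{\log m}\eta+\frac{n\eta L^2}2\Big\}=e^{-nR+L\sqrt{2n\log m}} .\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:exact}.}\label{app:main}
\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{The guide.} We round the log-likelihood ratios so that histories can be merged. Let $\tau=\eps L/8$ and
\[
r_i(a,o)=\big\lfloor(c_i(a,o)-c_1(a,o))/\tau\big\rfloor .
\]
Then $r_1=0$ and $|r_i|\le9/\eps$. For a history put $z(h)=\sum_tr(a_t,o_t)$. Define
\[
U_0(z)=e^{-\tau g(z)},\qquad U_{k+1}(z)=\min_a\sum_o\nu^1_a(o)\,U_k\big(z+r(a,o)\big).
\]
Let $a(h)$ be a minimizer for $U_{n-|h|}(z(h))$, and let $W(h)=e^{-X_1(h)}U_{n-|h|}(z(h))$. Then $W(h)=\sum_oW(ho)$ for $|h|<n$.

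For $|h|=n$ we have $W(h)=e^{-g(\tilde X(h))}$, where $\tilde X(h)=X_1(h)\mathbf 1+\tau z(h)$. This vector satisfies $X(h)-n\tau\mathbf 1\le\tilde X(h)\le X(h)$. So $(a,W)$ is a guide. By backward induction, $W(\emptyset)$ is the minimum in \eqref{eq:Sn} with $\tilde X$ in place of $X$. Hence
\begin{equation}\label{eq:round}
S_n\le W(\emptyset)\le e^{n\tau}S_n .
\end{equation}
Histories of length $k$ yield at most $\min\{(K|\X|)^k,(1+18k/\eps)^{m-1}\}$ vectors $z$. Each vector at a level $k<n$ takes $O(mK|\X|)$ operations. Summing over $k<n$ gives \eqref{eq:cost}.

\textbf{Parts (a) and (b).} The choice of $n$ gives $L\sqrt{2(\log m)/n}\le\eps L/3$ and $L\sqrt{(\log m)/(2n)}\le\eps L/6$. By Theorem \ref{thm:finite} and \eqref{eq:round},
\[
R-\tfrac13\eps L-\tfrac18\eps L\le-\tfrac1n\log W(\emptyset)\le R+\tfrac16\eps L ,
\]
which proves (b). Lemma \ref{lem:amp} then bounds the error probability by $e^{-ns(R-5\eps L/8)}$, where $s=\lfloor T/n\rfloor$.

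Taking $Q=\nu^1$ in \eqref{eq:game} shows that $0\le R\le R^{go}_1\le L$. Also $T-n\le ns\le T$ and $n\le\eps T/4$. Therefore
\begin{equation}\label{eq:slack}
ns\big(R-\tfrac34\eps L\big)\ge TR-nL-\tfrac34T\eps L\ge T(R-\eps L).
\end{equation}
This proves the error bound in (a), with $ns\,\eps L/8$ to spare in the exponent. While sampling, GA only counts symbols. At the end of a batch it performs $O(m|\X|)$ operations.

\textbf{Finite precision.} We may assume that $\eps$ is rational, after decreasing it by at most a factor of two. Use the exact guide, which also satisfies \eqref{eq:round}. Its weights are sums of products of $n$ entries of $\xi$. They have a common denominator of $O(nN)$ bits and can be computed exactly.

Perform the optimizations in lines \ref{line:pick} and \ref{line:out} only to additive accuracy $\zeta=\eps L/16$. Since $2^{-O(N)}\le L\le O(N)$, each takes time polynomial in $N$, $n$ and $\log T$. The right side of \eqref{eq:step} gains a factor $e^{s\zeta}$, and an answer other than $i$ still implies $x_i\ge g(x)-\zeta$. The error bound therefore gains a factor $e^{(n+1)s\zeta}\le e^{ns\eps L/8}$, which \eqref{eq:slack} absorbs. Since $m\le N$ and $K|\X|\le N$, the overhead is $N^{O(n)}=N^{O(\eps^{-2}\log N)}$.
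\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
The depth $n$ tends to infinity and is $o(T)$. Lemma \ref{lem:amp} and Theorem \ref{thm:finite} bound the error probability by
\[
\exp\Big\{-n\lfloor T/n\rfloor\Big(R-\tfrac3{\sqrt2}L\sqrt{(\log m)/n}\Big)\Big\}=e^{-TR+o(T)} .
\]
The operation count follows from $n|\X|\le(K|\X|)^n\le\max\{T,K|\X|\}$.
\end{proof}

\section{Proofs of results in Section \ref{sec:hard}.}\label{app:hard}

Throughout, $\eps$ is fixed. Put $\kappa=\lfloor1/(10240\eps)\rfloor\ge1$ and $\rho=128\kappa$. Then
\begin{equation}\label{eq:kappa}
5\rho\eps\le\frac1{16},\qquad\kappa\eps\ge\frac1{20480}.
\end{equation}

\subsection{Few sign vectors whose convex hull contains a cube.}

Inclusions of the following kind are known for random $\pm1$ polytopes \citep{gh}. We prove the version we need.

\begin{lemma}\label{lem:cube}
There is an integer $r=r(\kappa)$ and a set $\mathcal C_0\subset\{\pm1\}^{r\kappa^2}$ of size at most $32^r$ whose convex hull contains $[-\frac1{2\kappa},\frac1{2\kappa}]^{r\kappa^2}$.
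\end{lemma}

\begin{proof}
First let $0\ne\theta\in\mathbb R^{\kappa^2}$, let $\sigma$ be a uniform sign vector, and let $Z=\langle\theta,\sigma\rangle$. Since $\E Z^4\le3(\E Z^2)^2$, the Paley--Zygmund inequality gives $\Pr(Z^2\ge\|\theta\|_2^2/4)\ge3/16$. By symmetry and $\|\theta\|_2\ge\|\theta\|_1/\kappa$, we get $\Pr(Z\ge\|\theta\|_1/(2\kappa))\ge1/16$. This also holds for $\theta=0$.

Now let $k_0=r\kappa^2$ and $\theta\in\mathbb R^{k_0}$. Applying this bound to $r$ independent groups of coordinates shows that
\[
A_\theta=\{\sigma\in\{\pm1\}^{k_0}:\langle\theta,\sigma\rangle\ge\|\theta\|_1/(2\kappa)\}
\]
has density at least $16^{-r}$. So $32^r$ independent uniform points all miss $A_\theta$ with probability at most $e^{-2^r}$. Halfspaces in $\mathbb R^{k_0}$ have VC dimension $k_0+1$, so by Sauer's lemma there are at most $2^{(k_0+1)^2}$ distinct sets $A_\theta$. For large $r$ a union bound gives a set $\mathcal C_0$ that meets all of them. Its support function is then at least $\|\theta\|_1/(2\kappa)$, which is the support function of the cube.
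\end{proof}

The set $\mathcal C_0$ depends only on $\eps$ and is built into the reduction. Let $d$ be a multiple of $r$ with $2^d\ge\rho$. Put $k=\kappa^2d$ and $\mathcal C=\mathcal C_0^{d/r}\subset\{\pm1\}^k$. Then $|\mathcal C|\le2^{5d}$, and the convex hull of $\mathcal C$ contains $[-\frac1{2\kappa},\frac1{2\kappa}]^k$.

\subsection{Encoding one formula.}

Let $\varphi$ be a 3-CNF formula on $v=kd=\kappa^2d^2$ variables. A clause may repeat a literal. Split the variables into $k$ blocks of size $d$. Let $J=\{0,1\}^d\times\mathcal C$. For a block $l\in[k]$ and an assignment $u\in\{0,1\}^d$ to it, define a function on $J$ by
\[
\chi_{l,u}(\omega,\sigma)=96\kappa\,\sigma_l(-1)^{\langle u,\omega\rangle}-24 .
\]
It is integer valued and $|\chi_{l,u}|\le120\kappa$.

A \emph{check} is a list $(\psi_o)_{o\in\{0,1\}^d}$ of functions on $J$. The formula $\varphi$ has checks of two kinds.
\begin{itemize}
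\item For each block $l$ there is a \emph{block check}, with $\psi_o=-\chi_{l,o}$.
\item Take a clause whose literals lie in blocks $l_1,l_2,l_3$. For $t=1,2,3$ take an assignment $u_t$ to block $l_t$ that falsifies the $t$-th literal. Each such choice gives a \emph{clause check}. It lists $\chi_{l_1,u_1},\chi_{l_2,u_2},\chi_{l_3,u_3}$, repeated to fill the $2^d$ places.
\end{itemize}

\begin{lemma}\label{lem:checks}
\begin{enumerate}
\item[(i)] If $\varphi$ is satisfiable, there is a distribution $q$ on $J$ with $\max_jq_j\le2^{-d}$ under which every check has a member of mean $-24$.
\item[(ii)] If $\varphi$ is unsatisfiable, then for every distribution $q$ on $J$ there is a check all of whose members have nonnegative mean.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $(z_1,\dots,z_k)$ be a satisfying assignment, written by blocks. Draw $\omega$ uniformly. Given $\omega$, draw $\sigma\in\mathcal C$ with $\E[\sigma_l\mid\omega]=(-1)^{\langle z_l,\omega\rangle}/(2\kappa)$ for all $l$. This is possible by the choice of $\mathcal C$. Every atom has mass at most $2^{-d}$.

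By orthogonality of characters, $\E_q\chi_{l,u}$ equals $24$ if $u=z_l$ and $-24$ otherwise. In a block check, take $o=z_l$. In a clause check, some literal $t$ is true under the assignment. Then $u_t\ne z_{l_t}$, and we take $\chi_{l_t,u_t}$.

(ii) If no block check works, then every block $l$ has an assignment $z_l$ with $\E_q\chi_{l,z_l}>0$. The assignment $(z_1,\dots,z_k)$ falsifies some clause. The check of that clause with $u_t=z_{l_t}$ has only positive means.
\end{proof}

\subsection{The class built from two formulas.}

Let $\varphi_0,\varphi_1$ be formulas on the same $v$ variables. We define a class $\xi(\varphi_0,\varphi_1)$.

The hypotheses are the elements of $J$ and two further ones, $\alpha_0$ and $\alpha_1$. For $b\in\{0,1\}$ there is one arm of \emph{type $b$} for each check of $\varphi_b$. The alphabet consists of the \emph{common} symbols $\{0,1\}^d\cup\{*\}$ and one \emph{private} symbol $\#_i$ for each hypothesis $i$.

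Let $a$ be an arm of type $b$ with check $(\psi_o)$, and put $\psi_*=0$. For a common symbol $o$ define
\[
\ell_{\alpha_b}(a,o)=-4,\qquad\ell_{\alpha_{1-b}}(a,o)=1,\qquad\ell_j(a,o)=4+\psi_o(j)\quad(j\in J).
\]
These are integers of absolute value less than $\rho$. With $\lambda=\lceil16\log_2|\X|\rceil\log2$, set
\[
\nu^i_a(o)=e^{-\lambda(\rho+\ell_i(a,o))}\quad(o\text{ common}),\qquad\nu^i_a(\#_j)=e^{-5\lambda\rho}\quad(j\ne i).
\]
The remaining mass, which is at least $1-|\X|e^{-\lambda}\ge1/2$, goes to $\#_i$. All probabilities lie in $[e^{-5\lambda\rho},1]$, so $L\le5\lambda\rho$. By \eqref{eq:kappa},
\begin{equation}\label{eq:epsL}
\eps L\le\lambda/16 .
\end{equation}

The class has $m\le2^{6d}+2$, $|\X|=m+2^d+1$ and $K\le2(k+(2v)^32^{3d})$. Its entries are dyadic rationals with $O(\kappa d)$ bits. So for large $d$ it has length $N\le2^{16d}$, and it can be written down in time $2^{O(d)}$.

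\begin{lemma}\label{lem:complete}
If at least one of $\varphi_0,\varphi_1$ is unsatisfiable, then $R\ge\lambda(\rho-\frac1{16})$.
\end{lemma}

\begin{proof}
Let $\varphi_b$ be unsatisfiable. In Lemma \ref{lem:pairs}, give the pair $\{\alpha_b,\alpha_{1-b}\}$ weight $1/5$ on $\alpha_b$ and $4/5$ on $\alpha_{1-b}$. Give all other pairs equal weights. Each of these points, and hence each $p\in P$, satisfies
\[
\max_ip_i\le4/5,\qquad-4p_{\alpha_b}+p_{\alpha_{1-b}}+4p(J)\ge0 .
\]
Fix $p\in P$. Let $q$ be $p$ conditioned on $J$, or any distribution if $p(J)=0$. Let $a$ be the type $b$ arm given by Lemma \ref{lem:checks}(ii). For a common symbol $o$,
\[
\sum_ip_i\ell_i(a,o)=-4p_{\alpha_b}+p_{\alpha_{1-b}}+4p(J)+p(J)\,\E_q\psi_o\ge0,
\]
so $\prod_i\nu^i_a(o)^{p_i}\le e^{-\lambda\rho}$. For a private symbol $\#_j$ the same product is at most $e^{-5\lambda\rho(1-p_j)}\le e^{-\lambda\rho}$. Hence $H_a(p)\ge\lambda\rho-\log|\X|\ge\lambda(\rho-\frac1{16})$.
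\end{proof}

Consider a deterministic algorithm with an even budget $T$, and answer its first $T/2$ pulls with the symbol $*$. Its \emph{choice} is the type of the majority of these pulls, with ties resolved as $0$. An algorithm that stops early is padded with pulls whose results it ignores.

\begin{lemma}\label{lem:sound}
If the choice is $b$ and $\varphi_b$ is satisfiable, then $\max_iP_e(i,\mathbb A_T)\ge e^{-T\lambda(\rho-1/4)}$.
\end{lemma}

\begin{proof}
Take $q$ from Lemma \ref{lem:checks}(i) for $\varphi_b$, and continue the history as follows. Answer each pull of type $b$ with a symbol $o$ such that $\E_q\psi_o=-24$. Answer every other pull with $*$. Put $\bar\ell_i=\frac1T\sum_t\ell_i(a_t,o_t)$. Under hypothesis $i$, the complete history has probability $e^{-T\lambda(\rho+\bar\ell_i)}$. It suffices to find two hypotheses with $\bar\ell_i\le-1/4$, because the answer is wrong for one of them.

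Let $\theta$ be the fraction of all $T$ pulls that have type $b$. By the definition of the choice, $\theta\ge1/4$.

\textbf{Case 1: $\theta\le3/4$.} Then $\bar\ell_{\alpha_b}=1-5\theta\le-1/4$ and $\bar\ell_{\alpha_{1-b}}=5\theta-4\le-1/4$.

\textbf{Case 2: $\theta>3/4$.} More than $T/4$ pulls in the second half have type $b$, so $\sum_jq_j\bar\ell_j<4-24/4=-2$. If at most one $j\in J$ had $\bar\ell_j\le-1/4$, this average would be at least $-\frac14-2^{-d}\rho\ge-\frac54$. So there are two such $j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}.}
\begin{proof}
Given a formula $\varphi$, add unused variables until their number is $v=\kappa^2d^2$ with $d$ large and as above. This increases the number of variables by a factor $1+o(1)$. By \eqref{eq:kappa} and $N\le2^{16d}$,
\begin{equation}\label{eq:size}
N^{\gamma\eps^{-2}\log N}\le2^{256\gamma d^2/\eps^2}\le2^{A_0\gamma v},\qquad A_0=256\cdot20480^2 .
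\end{equation}

\textbf{(a)} Fix an even $T=O(2^{A_0\gamma v})$ that exceeds the overhead on all the classes $\xi(\varphi_0,\varphi_1)$. The choice $b$ of the scheme on such a class can be found by simulation in time $2^{O(\gamma v)+o(v)}$, with an absolute constant in the $O(\cdot)$.

We claim that if at least one of the two formulas is satisfiable, then $\varphi_{1-b}$ is. Otherwise $\varphi_{1-b}$ is unsatisfiable and $\varphi_b$ is satisfiable. Lemma \ref{lem:complete}, \eqref{eq:epsL} and \eqref{eq:goal} then bound every error probability by $e^{-T\lambda(\rho-1/8)}$. This contradicts Lemma \ref{lem:sound}.

Now fix the variables of $\varphi$ one at a time. Let $\varphi_0$ and $\varphi_1$ be the current formula with an added clause that sets the next variable to $0$ and to $1$ respectively. Compute the choice $b$ and continue with $\varphi_{1-b}$. By the claim, each step preserves satisfiability. After $v$ steps we hold an assignment, which satisfies $\varphi$ if and only if $\varphi$ is satisfiable.

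Suppose instead that the scheme is randomized. When exactly one of the two formulas is satisfiable, let $\pi$ be the probability over the seed that the scheme chooses that one. Applying Lemma \ref{lem:sound} to each seed gives
\[
\pi\,e^{-T\lambda(\rho-1/4)}\le\sum_iP_e(i,\mathbb A_T)\le m\,e^{-T\lambda(\rho-1/8)} .
\]
Since $\lambda\ge16\log m$, we get $\pi\le1/m\le2^{-d}$. With a fresh seed at each step, the procedure fails with probability at most $v2^{-d}=o(1)$.

\textbf{(b)} Use the class $\xi(\varphi,\varphi)$. If $\varphi$ is unsatisfiable, then $R\ge\lambda(\rho-\frac1{16})$ by Lemma \ref{lem:complete}. If $\varphi$ is satisfiable, then Lemma \ref{lem:sound} applies to every algorithm, every seed and every even $T$, so $R\le\lambda(\rho-\frac14)$. The gap is $3\lambda/16$, which exceeds $2\eps L$ by \eqref{eq:epsL}. So one estimate of $R$ decides $\varphi$, and \eqref{eq:size} bounds the time.
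\end{proof}

\end{document}
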